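# A Short Proof of the Two-Group Recursions for the Joint Distribution of Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Schroeder and Dickhaus (2018) compute the joint distribution function of the order statistics of two independent samples by two-group versions of the recursions of Bolshev, Steck and Noe. We derive all three from one elementary calculation. In terms of generating functions, Noe's recursion is a first-order difference equation, and its telescoped form contains the other two. The proof is self-contained and needs no continuity assumption. It also gives the stated complexity bounds in a sharper form.

## 1. Introduction

Exact calculations for goodness-of-fit tests and for stepwise multiple tests often reduce to the probability that the order statistics of independent random variables stay below given thresholds. For identically distributed variables, the standard tools are the recursions of Bolshev, Steck and Noe; cf. Section 9.3 of Shorack and Wellner (2009). Multiple testing calls for two groups of variables, corresponding to true and false null hypotheses.

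The main result of von Schroeder and Dickhaus (2018), their Lemmas 1–4, consists of the three recursions for two groups, together with bounds on their cost. Each recursion is obtained separately. Bolshev's follows from a decomposition according to the first violated threshold. Steck's is quoted from Blanchard et al. (2014). For Noe's, they add lower thresholds, merge the two threshold sequences, extend the two-sided induction of Shorack and Wellner, and then set the lower thresholds to zero.

In this note, we replace these three arguments by one. We calculate the probability of a single event in two ways, which gives Noe's recursion. Summing the resulting identity gives a formula with a free parameter, and two values of that parameter give the recursions of Bolshev and Steck. We use no first-crossing decomposition, no lower thresholds and no one-group result.

Section 2 fixes the notation and describes related work. Section 3 states the results, numbered as in von Schroeder and Dickhaus (2018). Section 4 notes a consequence for multiple testing, and Section 5 contains a discussion. The proofs are in Appendix A and pseudo code is in Appendix B.

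## 2. Order Statistics

For $\mathbf i,\mathbf k\in\mathbb N_0^2$ and a pair $\mathbf z=(z_1,z_2)$, write

$$
|\mathbf i|=i_1+i_2,\qquad \mathbf i!=i_1!\,i_2!,\qquad \mathbf z^{\mathbf i}=z_1^{i_1}z_2^{i_2},\qquad \binom{\mathbf i}{\mathbf k}=\binom{i_1}{k_1}\binom{i_2}{k_2},
$$

with $0^0=1$. Inequalities between pairs are meant componentwise, and $\mathbf 1=(1,1)$.

Let $G_1,G_2$ be arbitrary distribution functions on $\mathbb R$, let $n=n_1+n_2$, and fix thresholds $b_1\le\dots\le b_n$. Put $b_0=-\infty$ and

$$
\mathbf g_m=\big(G_1(b_m),\,G_2(b_m)\big),\qquad \mathbf g_0=\mathbf 0.
$$

The setting of von Schroeder and Dickhaus, with one uniform group and one group with distribution function $F$, is the case $\mathbf g_m=(b_m,F(b_m))$ for $m\geq 1$.

Under $\mathbb P_{\mathbf i}$, the sample consists of $|\mathbf i|$ independent observations, $i_1$ from $G_1$ and $i_2$ from $G_2$. For $0\le m\le n$, define

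$$
A_m=\{\text{for each } j=1,\dots,m, \text{ at least } j \text{ observations are} \le b_j\}.
$$

The $j$-th condition says that the $j$-th order statistic is at most $b_j$. The joint distribution function of the order statistics is therefore

$$
\Psi(\mathbf i)=\mathbb P_{\mathbf i}(A_{|\mathbf i|}),\qquad |\mathbf i|\le n.
$$

For all $\mathbf i\in\mathbb N_0^2$, we also set

$$
Q_{\mathbf i}(m)=\mathbb P_{\mathbf i}(A_m,\ \text{all observations are}\le b_m).
$$

Thus $Q_{\mathbf 0}(0)=1$, and $Q_{\mathbf i}(0)=0$ for $\mathbf i\ne\mathbf 0$. Since $A_m$ requires $m$ observations that are at most $b_m$,

$$
Q_{\mathbf i}(m)=0\ \text{ if }|\mathbf i|<m,\qquad Q_{\mathbf i}(m)=\Psi(\mathbf i)\ \text{ if }|\mathbf i|=m. \tag{1}
$$

The ingredients of our proof have precedents. Passing from one threshold to the next is the idea of Noé (1972), and Galgana et al. (2021) give a dynamic program of this kind for several populations. For one group, Poissonization turns this step into a truncated convolution; see Khmaladze and Shinjikashvili (2001) and Moscovich and Nadler (2017). Our generating functions are a formal two-group version of that device. The closest argument we know is in Sections 2 and 3 of Moscovich (2020). It uses the truncated convolution and obtains a one-group relative of our equation (A.3) by a separate first-crossing decomposition.

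Recursions with a free parameter are familiar from Abel–Gontcharoff polynomials. See Denuit et al. (2003) for order statistics of one group, and Khare et al. (2014) and Lorentz et al. (2016, Proposition 3.6 and Theorem 4.1) for the algebra in several variables. None of these results is assumed below.

## 3. The Generalized Recursions

### 3.1. Bolshev's Recursion for Two Groups

**Lemma 1.** *For $|\mathbf i|\le n$,*

$$
\Psi(\mathbf i)=1-\sum_{\mathbf k\le\mathbf i,\ \mathbf k\ne\mathbf i}\binom{\mathbf i}{\mathbf k}\,(\mathbf 1-\mathbf g_{|\mathbf k|+1})^{\mathbf i-\mathbf k}\,\Psi(\mathbf k).
$$

### 3.2. Steck's Recursion for Two Groups

**Lemma 2.** *For $|\mathbf i|=m\le n$,*

$$
\Psi(\mathbf i)=\mathbf g_m^{\mathbf i}-\sum_{\mathbf k\le\mathbf i,\ |\mathbf k|\le m-2}\binom{\mathbf i}{\mathbf k}\,(\mathbf g_m-\mathbf g_{|\mathbf k|+1})^{\mathbf i-\mathbf k}\,\Psi(\mathbf k).
$$

### 3.3. Noe's Recursion for Two Groups

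**Lemma 3.** *For $1\le m\le|\mathbf i|\le n$,*

$$
Q_{\mathbf i}(m)=\sum_{\mathbf k\le\mathbf i,\ |\mathbf k|\ge m-1}\binom{\mathbf i}{\mathbf k}\,(\mathbf g_m-\mathbf g_{m-1})^{\mathbf i-\mathbf k}\,Q_{\mathbf k}(m-1).
$$

*In particular, $Q_{\mathbf i}(1)=\mathbf g_1^{\mathbf i}$ for $\mathbf i\neq\mathbf 0$, and the recursion determines $\Psi(\mathbf i)=Q_{\mathbf i}(|\mathbf i|)$.*

**Remark 1.** The original statements also list rules for updating the weights $M^{\mathbf i}_{\mathbf k}=\binom{\mathbf i}{\mathbf k}\mathbf w^{\mathbf i-\mathbf k}$. We do not need them, but they follow by taking ratios of neighbouring binomial coefficients. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors and $\{r,s\}=\{1,2\}$. In Lemma 1, $\mathbf w=\mathbf 1-\mathbf g_{|\mathbf k|+1}$ depends only on $|\mathbf k|$. Hence, with $M^{\mathbf i}_{\mathbf i}=1$,

$$
M^{\mathbf i+\mathbf e_r}_{\mathbf k}=
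\begin{cases}
\dfrac{i_r+1}{i_r+1-k_r}\,w_r\,M^{\mathbf i}_{\mathbf k}, & \mathbf k\le\mathbf i,\\[2ex]
\dfrac{k_s+1}{i_s-k_s}\,w_s\,M^{\mathbf i}_{\mathbf k-\mathbf e_r+\mathbf e_s}, & k_r=i_r+1,\ k_s<i_s.
\end{cases}
$$

In Lemma 2, $\mathbf w=\mathbf g_m-\mathbf g_{|\mathbf k|+1}$, and for $k_1<i_1$ and $1\le k_2\le i_2$,

$$
w_1\,M^{\mathbf i}_{\mathbf k+\mathbf e_1-\mathbf e_2}=\frac{i_1-k_1}{k_1+1}\cdot\frac{k_2}{i_2-k_2+1}\,w_2\,M^{\mathbf i}_{\mathbf k}.
$$

The second fraction is misprinted as its reciprocal in the 2018 preprint.

### 3.4. Computational Complexity and Error Propagation

**Lemma 4.** *Let $n_1,n_2\ge1$. Each recursion yields all $\Psi(\mathbf i)$ with $\mathbf i\le(n_1,n_2)$ while storing $O(n_1n_2)$ numbers. The numbers of elementary arithmetic operations are bounded as in the middle column.*

| Recursion | Bound proved here | von Schroeder and Dickhaus (2018) |
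|---|---|---|
| Bolshev | $O(n_1n_2\,n)$ | $O(n_1^2n_2^2)$ |
| Steck | $O(n_1^2n_2^2+n^2\log n)$ | $O(n_1^2n_2^2\log(n_1n_2))$ |
| Noe | $O(n_1n_2\,n^2)$ | $O(n_1^2n_2^2\,n)$ |

*Given the increments $\mathbf g_m-\mathbf g_{m-1}$, the evaluation of Noe's recursion uses only non-negative numbers and no subtraction.*

Because $n\le2n_1n_2$, each bound in the middle column implies the one to its right. For $n_1=n_2=\ell$, the bound drops from $\ell^4$ to $\ell^3$ for Bolshev's recursion and from $\ell^5$ to $\ell^4$ for Noe's.

**Lemma 5.** *Let $0<\varepsilon<1$. Multiply each of the $2n$ components of the increments $\mathbf g_m-\mathbf g_{m-1}$ by its own factor in $[1-\varepsilon,1+\varepsilon]$, and let $\tilde\Psi$ be calculated from these values. Then*

$$
(1-\varepsilon)^{|\mathbf i|}\,\Psi(\mathbf i)\le\tilde\Psi(\mathbf i)\le(1+\varepsilon)^{|\mathbf i|}\,\Psi(\mathbf i).
$$

## 4. An Application in Multiple Hypothesis Testing

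Consider a step-up test with critical values $t_1\le\dots\le t_n$ in $(0,1)$, and put $t_0=0$. Suppose that the $p$-values are independent, that the $n_1$ belonging to true null hypotheses are uniform, and that the other $n_2$ have a continuous distribution function $F$. Write $\mathbf n=(n_1,n_2)$. By Roquain and Villers (2011), the probability of exactly $k_1$ false and $k_2$ correct rejections is

$$
\binom{\mathbf n}{\mathbf k}\,t_{|\mathbf k|}^{k_1}\,F(t_{|\mathbf k|})^{k_2}\,\Psi(\mathbf n-\mathbf k),
$$

where $\Psi$ is formed with $\mathbf g_m=(1-t_{n+1-m},\,1-F(t_{n+1-m}))$. One table of $\Psi$ serves for all $\mathbf k$. Given the values $F(t_j)$, Lemma 4 therefore provides the whole distribution, and with it the false discovery rate and the average power, in $O(n_1n_2n)$ arithmetic operations.

## 5. Discussion

The counting step in our proof is the classical one behind Noe's recursion. The simplification is that no other probabilistic argument is needed: if the term discarded in each step of that recursion is kept, the steps telescope. The proof of Lemmas 1–3 applies unchanged to any number of groups, with tuples in place of pairs.

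Lemma 4 counts arithmetic operations, as the original does, and not bit operations. Bolshev's and Steck's recursions still involve cancellation. The timings and faithful-rounding constants reported by von Schroeder and Dickhaus concern their software and are not re-examined here. A floating-point implementation of the algorithms below would need rescaling to avoid underflow caused by the factorials.

## Appendix A. Proofs

**Proof of Lemmas 1–3.** *Step 1: one probability, calculated twice.* Fix $1\le m\le n$ and $\mathbf i\in\mathbb N_0^2$, and let

$$
E=A_{m-1}\cap\{\text{all observations are}\le b_m\}.
$$

Split $E$ according to the index set $K$ of the observations that are at most $b_{m-1}$. Only these observations matter for $A_{m-1}$. The part of $E$ belonging to a fixed $K$ is thus the intersection of two independent events:

- the subsample $K$ satisfies $A_{m-1}$ and lies in $(-\infty,b_{m-1}]$;
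- all other observations lie in $(b_{m-1},b_m]$.

There are $\binom{\mathbf i}{\mathbf k}$ sets $K$ with group sizes $\mathbf k$, so

$$
\mathbb P_{\mathbf i}(E)=\sum_{\mathbf k\le\mathbf i}\binom{\mathbf i}{\mathbf k}(\mathbf g_m-\mathbf g_{m-1})^{\mathbf i-\mathbf k}\,Q_{\mathbf k}(m-1).\tag{A.1}
$$

On the other hand:

- If $|\mathbf i|\ge m$, then $E$ implies $A_m$, so $\mathbb P_{\mathbf i}(E)=Q_{\mathbf i}(m)$.
- If $|\mathbf i|=m-1$, then $E=A_{m-1}$, so $\mathbb P_{\mathbf i}(E)=\Psi(\mathbf i)$.
- If $|\mathbf i|<m-1$, then $E$ is empty.

The first case, together with (1), proves Lemma 3.

*Step 2: telescoping.* In formal variables $\mathbf x=(x_1,x_2)$, put

$$
q_m=\sum_{\mathbf i}Q_{\mathbf i}(m)\frac{\mathbf x^{\mathbf i}}{\mathbf i!},\qquad
\psi_m=\sum_{|\mathbf i|=m}\Psi(\mathbf i)\frac{\mathbf x^{\mathbf i}}{\mathbf i!},\qquad
L_m=\mathbf g_m\cdot\mathbf x .
$$

Since $e^{\mathbf z\cdot\mathbf x}=\sum_{\mathbf i}\mathbf z^{\mathbf i}\mathbf x^{\mathbf i}/\mathbf i!$, the sum in (A.1) is the coefficient of $\mathbf x^{\mathbf i}/\mathbf i!$ in $e^{L_m-L_{m-1}}q_{m-1}$. The three cases therefore say that

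$$
e^{L_m-L_{m-1}}\,q_{m-1}=q_m+\psi_{m-1}.\tag{A.2}
$$

Let $\mathbf z\in\mathbb R^2$ be arbitrary and put $L=\mathbf z\cdot\mathbf x$. Multiplying (A.2) by $e^{L-L_m}$ gives

$$
e^{L-L_m}q_m=e^{L-L_{m-1}}q_{m-1}-e^{L-L_m}\psi_{m-1}.
$$

As $q_0=1$ and $L_0=0$, this telescopes to

$$
e^{L-L_m}q_m=e^{L}-\sum_{j=0}^{m-1}e^{L-L_{j+1}}\,\psi_j.\tag{A.3}
$$

By (1), $q_m$ equals $\psi_m$ plus terms of degree greater than $m$. The terms of degree $m$ in (A.3) thus read

$$
\psi_m=\frac{L^m}{m!}-\sum_{j=0}^{m-1}\frac{(L-L_{j+1})^{m-j}}{(m-j)!}\,\psi_j.\tag{A.4}
$$

Equivalently, for $|\mathbf i|=m$,

$$
\Psi(\mathbf i)=\mathbf z^{\mathbf i}-\sum_{\mathbf k\le\mathbf i,\ \mathbf k\ne\mathbf i}\binom{\mathbf i}{\mathbf k}(\mathbf z-\mathbf g_{|\mathbf k|+1})^{\mathbf i-\mathbf k}\,\Psi(\mathbf k).
$$

For $\mathbf z=\mathbf 1$, this is Lemma 1. For $\mathbf z=\mathbf g_m$, the summands with $|\mathbf k|=m-1$ vanish, and it is Lemma 2. ∎

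**Proof of Lemma 4.** Let $\nu=\min(n_1,n_2)$, so that $n\nu\le2n_1n_2$. Tabulate the factorials and calculate modulo $x_1^{n_1+1}$ and $x_2^{n_2+1}$, which leaves the required coefficients unchanged. A series then has $O(n_1n_2)$ coefficients, and a homogeneous polynomial has at most $\nu+1$. Each method below stores $O(n)$ homogeneous polynomials and $O(1)$ series, which gives the memory bound.

*Bolshev.* Use (A.4) with $L=x_1+x_2$, and keep its terms in memory. Each term for $m$ arises from the corresponding term for $m-1$, or from $\psi_{m-1}$, through multiplication by a linear form and division by an integer. This costs $O(\nu)$. There are $O(n^2)$ such updates, for a total of $O(n^2\nu)=O(n_1n_2n)$.

*Steck.* Use (A.4) with $L=L_m$, forming and adding the $O(n^2)$ terms one at a time. The coefficients of $(\alpha x_1+\beta x_2)^d/d!$ are $\alpha^a\beta^{d-a}/(a!\,(d-a)!)$, and at most $\nu+1$ consecutive values of $a$ are needed. Obtain the lowest required powers of $\alpha$ and $\beta$ by repeated squaring, and the others by one multiplication each. This costs $O(\nu+\log n)$, and multiplying by $\psi_j$ costs $O(\nu^2)$. The total is $O(n^2\nu^2+n^2\log n)=O(n_1^2n_2^2+n^2\log n)$.

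*Noe.* Let $(\alpha,\beta)=\mathbf g_m-\mathbf g_{m-1}$. By (A.2), we obtain $q_m$ by multiplying $q_{m-1}$ by $e^{\alpha x_1}$, then by $e^{\beta x_2}$, and deleting the terms of degree $m-1$. The two multiplications cost $O(n_1)$ and $O(n_2)$ per coefficient, so the $n$ steps cost $O(n_1n_2n^2)$. No subtraction occurs, and all numbers are non-negative because $\alpha,\beta\ge0$. ∎

**Proof of Lemma 5.** By Lemma 3 and induction on $m$, $Q_{\mathbf i}(m)$ is a homogeneous polynomial of degree $|\mathbf i|$ in the components of the increments, with non-negative coefficients. Each monomial is non-negative, and the perturbation multiplies it by a factor between $(1-\varepsilon)^{|\mathbf i|}$ and $(1+\varepsilon)^{|\mathbf i|}$. Take $m=|\mathbf i|$. ∎

## Appendix B. Algorithms

All products are taken modulo $x_1^{n_1+1}$ and $x_2^{n_2+1}$. On termination, $\Psi(\mathbf i)$ is $\mathbf i!$ times the coefficient of $\mathbf x^{\mathbf i}$ in $\psi_{|\mathbf i|}$. Algorithm 1 updates its summands in the manner of the one-group algorithm of von Schroeder and Dickhaus (2018), with linear forms in place of numbers.

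**Algorithm 1 (Bolshev).**

```
ψ[0] ← 1;  P ← 1;  L ← x1 + x2
for m = 1, ..., n:
    P ← P · L / m
    T[m−1] ← ψ[m−1]
    for j = 0, ..., m−1:
        T[j] ← T[j] · (L − L[j+1]) / (m − j)
    ψ[m] ← P − (T[0] + ... + T[m−1])
```

**Algorithm 2 (Noe).**

```
ψ[0] ← 1;  q ← 1
for m = 1, ..., n:
    (α, β) ← g[m] − g[m−1]
    q ← q · exp(α x1)
    q ← q · exp(β x2)
    delete the terms of degree m−1 from q
    ψ[m] ← terms of degree m in q
```
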